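# The Gradient Complexity of Global Model Appeal in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A global model appeals to a client if its loss is below a threshold set by that client. Cho et al. proposed maximizing the fraction of such clients and showed that their solver, MaxFL, reaches a stationary point of a sigmoid surrogate. We ask how much appeal a given number of gradient evaluations can guarantee. Suppose that the losses are convex and 1-Lipschitz, some model in the unit ball appeals to a fraction $\alpha$ of the clients, and thresholds may be missed by $\varepsilon$. We show that the least number $Q^*$ of evaluations that secures a fraction $\beta\le\alpha^2$, for all dimensions and population sizes, satisfies

$$\ln Q^*=\Theta\left(\frac{\ln^2(1/\alpha)}{\varepsilon^2\min\{\ln(1/\beta),\,\ln^2(1/\beta)\}}\right)$$

whenever the right side exceeds a logarithmic term. For $\alpha=1/2$ this is a product law: $\ln Q^*\cdot\ln(1/\beta)=\Theta(\varepsilon^{-2})$. Even when 99% of the clients can be satisfied and the losses are smooth, satisfying 1% takes $\exp(\Theta(\varepsilon^{-2}))$ evaluations.

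## 1 Introduction

In federated learning (FL), a server trains one model for many clients, who may leave if it serves them poorly. Cho, Jhunjhunwala, Li, Smith and Joshi [1] give each client a loss threshold and call the fraction of thresholds met the *global model appeal* (GM-Appeal). Their solver MaxFL optimizes a sigmoid relaxation of this fraction. Its convergence theorem bounds a gradient norm. Their only guarantee on appeal itself concerns mean estimation with two clients.

This leaves two questions. (1) If a widely appealing model exists, how much appeal can a solver guarantee on a given training budget? (2) How much does it save by settling for fewer clients? For the average of convex Lipschitz losses, $\Theta(\varepsilon^{-2})$ gradients give accuracy $\varepsilon$ [2]. We determine the corresponding law for appeal.

- We find the gradient complexity of appeal up to universal constants in the exponent and a polynomial prefactor. The result holds jointly in the achievable appeal, the target appeal and the slack (Theorem 2.1).
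- We give a solver that attains the whole trade-off. For fixed $\alpha$ it contacts only $\widetilde O(\varepsilon^{-2})$ clients, and its guarantee covers the entire population, including unseen clients (Theorem 3.1).
- We prove a matching unconditional lower bound for all randomized solvers, even when every client answers every query (Theorem 3.2). No choice of surrogate or aggregation weights avoids it.

We are not aware of earlier tight bounds for this problem. The closest results concern learning halfspaces with a margin and are discussed in Section 4.

## 2 Problem Formulation

There are $M$ clients. Client $k$ has a loss $F_k:\mathbb R^d\to\mathbb R$ and a threshold $\rho_k$, and we write $G_k=F_k-\rho_k$. The loss may be empirical or true, provided that the client can evaluate it. Let $\mathbb B$ be the closed Euclidean unit ball.

**Definition 1 (Appeal with slack).** For $\varepsilon\ge0$,

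$$\mathrm{App}_\varepsilon(w)=\frac1M\sum_{k=1}^M\mathbb I\{G_k(w)<\varepsilon\}.$$

Thus $\mathrm{App}_0$ is the GM-Appeal of [1].

**Assumption 2.1.** Every $F_k$ is convex and 1-Lipschitz, and some $w^*\in\mathbb B$ has $\mathrm{App}_0(w^*)\ge\alpha$.

For $L_c$-Lipschitz losses and a ball of radius $R$, replace $\varepsilon$ by $\varepsilon/(L_cR)$ throughout.

**Defining the Cost of Appeal.** A *query* $(k,w)$ returns $G_k(w)$ and a subgradient of $G_k$ at $w$. Let $Q^*(\alpha,\beta,\varepsilon)$ be the least number of queries with which a randomized solver can return $\widehat w$ satisfying $\mathrm{App}_\varepsilon(\widehat w)\ge\beta$ with probability at least $2/3$. The solver must succeed for all $d$, all $M$ and all instances satisfying Assumption 2.1. As usual in oracle complexity, other computation is free.

Throughout, $0<\varepsilon\le1/2$ and $0<\beta\le\alpha<1$. The letters $c,C$ denote positive universal constants, and

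$$a=\ln\frac1\alpha,\qquad b=\ln\frac1\beta,\qquad \Psi=\frac{a^2}{\varepsilon^2\min\{b,b^2\}}.$$

**Theorem 2.1 (Gradient Complexity of Appeal).** *If $\beta\le\alpha^2$ and $\Psi\ge C\ln\frac1{\varepsilon\alpha(1-\alpha)}$, then*

$$c\,\Psi\le\ln Q^*(\alpha,\beta,\varepsilon)\le C\,\Psi .$$

This follows from Theorems 3.1 and 3.2. Letting $\varepsilon\to0$ shows that no dimension-free bound is possible without slack.

## 3 Proposed Solver

The server keeps a finite family of candidate models $w_e\in\mathbb B$, $e\in E$, with probability weights $\pi_e$. It queries a client at points chosen so that either the client accepts the point, or the returned gradient rules out candidates of substantial total weight.

**Trimmed Regions.** For $A\subseteq E$ and $H\ge1$, define

$$D_H(A)=\Big\{\sum_e q_ew_e:\ q\text{ is a probability vector supported on }A,\ q\le H\pi\Big\},$$

$$S(A)=\{x\in\mathbb B:\operatorname{dist}(x,D_H(A))\le\varepsilon/2\}.$$

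Both sets may be empty. In the solver, $A$ holds the candidates that the current client has not ruled out. A rejection at a point of $S(A)$ removes weight at least $\varepsilon/(8H)$ from $A$. Hence $H$ controls the number of queries.

**One Proposal Distribution for All Clients.** Different clients leave different sets $A$. The main step is to find one distribution that gives mass to $S(A)$ for every heavy set $A$.

**Lemma 3.1 (Common Proposal).** *Let $z_0\in(0,1)$ and $L>0$, and put*

$$H=\frac{2+1/L}{z_0(1-z_0^L)}\exp\left(\frac{16\ln(1/z_0)}{L\varepsilon^2}+\frac{12}{L^2\varepsilon^2}\right),\qquad \ell(z)=z_0^{1+3L}\Big(1+(1+2L)\frac{z-z_0}{z_0}\Big).$$

*For every finite weighted family $(w_e,\pi_e)$ in $\mathbb B$, there is a finitely supported distribution $\nu$ on $\mathbb B$ such that $\nu(S(A))\ge\ell(\pi(A))$ for all $A\subseteq E$.*

For $z_0=1/2$ and $L\ge1$, the lemma gives mass $e^{-O(L)}$ with $H=e^{O(1+1/(L\varepsilon^2))}$. This is the source of the product law.

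**Parameters.** Given $L\ge1/20$, set

$$z_0=\alpha^{1.1},\quad \Delta=\alpha-z_0,\quad \gamma=\frac{1-\alpha}{100},\quad N=\Big\lfloor\frac{16}{\varepsilon^2}\Big\rfloor,\quad \tau=\Big\lceil\frac{8H}{\varepsilon\gamma}\Big\rceil,$$

with $H$ as in Lemma 3.1. Let $T$ be the least positive integer such that

$$\xi_T:=\frac NT+\sqrt{\frac{N\ln(T+1)}{2T}}\le\frac\Delta2\qquad\text{and}\qquad e^{-T\Delta^2/2}\le\gamma. \tag{1}$$

Let $E$ consist of the subsets of $[T]$ of size at most $N$, and let $\lambda=\sqrt{8\ln|E|/T}$. Candidate $e$ may move only in the rounds $t\in e$.

**Algorithm 1.**

1. Initialize $w_e=0$ for all $e$, and let $\pi_1$ be uniform on $E$.
2. For rounds $t=1,\dots,T$:
   - Obtain $\nu_t$ from Lemma 3.1 for the current candidates and the weights $\pi_t$.
   - Draw a uniform client $k_t$ independently, and set $A=E$.
   - Repeat the following local step $\tau$ times.
     - Let $\omega=\nu_t(S(A))$. If $\omega=0$, skip the step.
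     - Draw $x\sim\nu_t(\cdot\mid S(A))$, and query $G_{k_t}(x)$ and a subgradient $\mathbf g$.
     - If $G_{k_t}(x)<\varepsilon$, *accept* $x$ and record the pair $(x,\omega)$.
     - Otherwise *reject* $x$. Remove from $A$ every $e$ with $G_{k_t}(x)+\langle\mathbf g,w_e-x\rangle\ge\varepsilon/4$, and set $\mathbf g_e=\mathbf g$ for these $e$.
   - Call the final set $A_t$. For each $e\notin A_t$ with $t\in e$, replace $w_e$ by $\mathrm{Proj}_{\mathbb B}(w_e-\frac\varepsilon4\mathbf g_e)$.
   - Set $\pi_{t+1}(e)\propto\pi_t(e)\exp(\lambda\,\mathbb I\{e\in A_t\})$.
3. Choose a recorded pair with probability proportional to $\omega$, and return its point. Return $0$ if there is none.

**Why the Output Is Weighted.** When $\beta$ is very small, the budget may be too small to estimate the appeal of even one model. Step 3 avoids estimation. The weight $\omega$ cancels the conditioning on $S(A)$, so the expected weight of a point is at most its proposal probability times its true appeal. Points with very low appeal are therefore rarely returned.

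### 3.1 Complexity Guarantees

**Theorem 3.1 (Upper Bound).** *If $\beta\le\alpha^2$, then*

$$Q^*(\alpha,\beta,\varepsilon)\le\big(\varepsilon\alpha(1-\alpha)\big)^{-C}e^{C\Psi}.$$

*The solver contacts at most $(\alpha(1-\alpha))^{-C}\varepsilon^{-2}\ln(2/\varepsilon)$ clients.*

**Theorem 3.2 (Lower Bound).** *Suppose that $\beta\le\alpha$ and $\Psi\ge C(1+a)$. For every randomized solver making at most $Q$ queries, there is an instance satisfying Assumption 2.1 on which*

$$\Pr[\mathrm{App}_\varepsilon(\widehat w)\ge\beta]\le(Q+1)e^{-c\Psi}.$$

*This holds even if all $M$ clients answer each query, and the queries and output may lie anywhere in $\mathbb R^d$. The losses are $(1/\varepsilon)$-smooth. For fixed $\alpha,\beta$ and sufficiently small $\varepsilon$, they can be taken 1-smooth.*

The proofs are in Appendices A and B.

## 4 Related Work

### 4.1 Client Requirements and Chance Constraints

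Besides [1], participation under individual requirements has been studied through coalition formation [3] and games of data contribution [4, 5]. These works concern stability and equilibria. Requiring $\mathrm{App}_0(w)\ge\beta$ is also a chance constraint, for which tractable conservative approximations are well developed [6, 7]. Theorem 2.1 describes what any first-order method can guarantee as the budget grows from polynomial to exponential.

### 4.2 Learning Halfspaces with a Margin

For affine losses, our problem is close to proper agnostic learning of halfspaces with margin $\varepsilon$. Ben-David and Simon [8] gave an algorithm with exponent $\widetilde O(\varepsilon^{-2})$. Long and Servedio [9] approximate the optimal error within a factor $O(1/(\varepsilon\sqrt{\ln(1/\varepsilon)}))$ in polynomial time.

The closest work is by Diakonikolas, Kane and Manurangsi [10]. They obtain approximation ratio $\varrho$ with exponent $\widetilde O((\varrho\varepsilon)^{-2})$. For constant $\varrho$ they prove a nearly matching lower bound under the randomized Exponential Time Hypothesis.

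These are running-time results for explicitly given linear functions, so they are formally incomparable with query bounds. In the query model we obtain the exponent $(\varrho\varepsilon)^{-2}$ for all convex Lipschitz losses and prove it optimal unconditionally, including for growing $\varrho$. We know of no earlier counterpart of the product law for small $\beta$.

### 4.3 Sources of the Techniques

Lemma A.1 is a reweighting argument in the spirit of global correlation rounding [11], Lovett's bound for the log-rank problem [12], and the rank-one reweighting of Barak, Kothari and Steurer [13]. It charges different prices for reweighting models and clients. Its second-order step is the classical passage from hypercontractivity to maximal correlation [14].

Indexing candidates by their update times is due to Ben-David, Pál and Shalev-Shwartz [15]. The sets $D_H$ are zonoid trimmed regions [16]. The lower bound uses the incidence pattern of lopsided set disjointness [17].

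## 5 Implications

**Appeal on a Budget.** Suppose that half of the clients can be satisfied. Theorem 2.1 gives the following optimal guarantees as $\varepsilon\to0$.

| Gradient evaluations | Best guaranteed appeal |
|---|---|
| $\varepsilon^{-p}$, for a large constant $p$ | $\exp(-\Theta(\varepsilon^{-2}/\ln(1/\varepsilon)))$ |
| $\exp(\varepsilon^{-p})$, for $0<p<2$ | $\exp(-\Theta(\varepsilon^{p-2}))$ |
| $\exp(\Theta(\varepsilon^{-2}))$ | $\Theta(1)$ |

**Stationarity and Appeal.** The 1-smooth instances of Theorem 3.2 satisfy the assumptions of [1, Theorem 3.1] with constant parameters. That theorem therefore gives approximate stationarity at a polynomial rate. However, $T$ rounds of MaxFL with $m$ clients and $\tau$ local steps make at most $Tm\tau$ queries. With $\alpha=0.99$, guaranteeing appeal $0.01$ requires $Tm\tau\ge\exp(\Omega(\varepsilon^{-2}))$.

**Nearly Unanimous Populations.** Let $\beta\ge1/2$, and allow $\varrho=(1-\beta)/(1-\alpha)\ge2$ times as many dissatisfied clients as the assumption permits. Then $\Psi=\Theta((\varrho\varepsilon)^{-2})$. If $1-\alpha\ge\varepsilon^{O(1)}$, polynomially many queries suffice exactly when $\varrho=\Omega(1/(\varepsilon\sqrt{\ln(1/\varepsilon)}))$. The ratio of [9] is thus the optimal one for general convex losses in the query model.

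## 6 Concluding Remarks

Every constant-factor reduction in $\ln Q$ costs a constant factor in $\ln(1/\beta)$ in the regime of small appeal, and Algorithm 1 attains this trade-off. The result is a worst-case statement, and we have not optimized its constants.

Algorithm 1 is economical only in gradients and clients. Its server keeps $\exp(\widetilde O(\varepsilon^{-2}))$ candidates and solves a game over their subsets. Whether the same trade-off is achievable in running time remains open. So does the exact exponent for $\alpha^2<\beta<\alpha$, where Theorem 3.2 still applies.

## References

1. Y. J. Cho, D. Jhunjhunwala, T. Li, V. Smith, G. Joshi. Maximizing global model appeal in federated learning. arXiv:2205.14840.
2. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
3. K. Donahue, J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. AAAI, 2021.
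4. A. Blum, N. Haghtalab, R. L. Phillips, H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. ICML, 2021.
5. A. D. Procaccia, H. Shao, I. Shapira. Incentives in federated learning with heterogeneous agents. arXiv:2509.21612.
6. A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. *SIAM J. Optim.*, 2006.
7. N. Jiang, W. Xie. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. arXiv:2012.04763.
8. S. Ben-David, H. U. Simon. Efficient learning of linear perceptrons. NIPS, 2000.
9. P. Long, R. Servedio. Learning large-margin halfspaces with more malicious noise. NIPS, 2011.
10. I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335.
11. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
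12. S. Lovett. Communication is bounded by root of rank. *J. ACM*, 2016.
13. B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. arXiv:1701.06321.
14. R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
15. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
16. G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 1997.
17. P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.
18. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

## A Upper Bound Proof

### A.1 Preliminaries

**Lemma A.1 (Two-Sided Reweighting).** *Let $\kappa$ be a distribution on a finite index set, let $A_k\subseteq E$, and suppose that $z=\sum_k\kappa_k\pi(A_k)>0$. Let $L>0$, $\delta\in(0,1)$ and*

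$$H\ge\frac2{\delta z}\exp\left(\frac{8\ln(1/z)}{\delta L\varepsilon^2}\right).$$

*Then some $m\in\mathbb B$ satisfies $\kappa\{k:m\in S(A_k)\}\ge(1-\delta)z^{1+L}$.*

**Proof.** Discard indices of zero weight. Put $r=\delta L\varepsilon^2/8$, $s=1/L$ and $R(e,k)=\mathbb I\{e\in A_k\}$. Choose $f,g\ge0$ to maximize

$$\mathbb E_{\pi\otimes\kappa}[R(e,k)f_eg_k]\qquad\text{subject to}\qquad\mathbb E_\pi f^{1+r}=\mathbb E_\kappa g^{1+s}=1.$$

The maximum $\Lambda$ exists by compactness, and $f=g=1$ shows that $\Lambda\ge z$. Each function is optimal given the other. The equality case of Hölder's inequality therefore gives

$$\mathbb E_\kappa[R(e,\cdot)g]=\Lambda f_e^r,\qquad \mathbb E_\pi[R(\cdot,k)f]=\Lambda g_k^s. \tag{2}$$

Since $\mathbb E_\pi f\le1$ and $\mathbb E_\kappa g\le1$, it follows that

$$f_e^r\le1/z,\qquad g_k^s\le1/z. \tag{3}$$

Define the joint distribution $\mu(e,k)=\pi_e\kappa_kR(e,k)f_eg_k/\Lambda$. By (2), its marginals are $\pi_ef_e^{1+r}$ and $\kappa_kg_k^{1+s}$.

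Take real functions $\phi(e)$ and $\psi(k)$, and $\theta\in\mathbb R$. Comparing $(f,g)$ with the normalizations of $f\exp(\theta\phi)$ and $g\exp(\theta\psi)$ yields

$$\ln\mathbb E_\mu\exp(\theta(\phi+\psi))\le\frac{\ln\mathbb E_\mu\exp((1+r)\theta\phi)}{1+r}+\frac{\ln\mathbb E_\mu\exp((1+s)\theta\psi)}{1+s}.$$

The two sides agree to first order at $\theta=0$. Comparing second derivatives gives

$$2\operatorname{Cov}_\mu(\phi,\psi)\le r\operatorname{Var}_\mu\phi+s\operatorname{Var}_\mu\psi.$$

With $\psi=\mathbb E_\mu[\phi\mid k]/s$, this becomes $\operatorname{Var}_\mu(\mathbb E_\mu[\phi\mid k])\le rs\operatorname{Var}_\mu\phi$. Apply it to each coordinate of $w_e$ and sum. Writing $m=\mathbb E_\mu w_e$ and $m_k=\mathbb E_\mu[w_e\mid k]$, we obtain

$$\mathbb E_\mu\|m_k-m\|^2\le rs=\delta\varepsilon^2/8.$$

By Markov's inequality, $\mu\{\|m_k-m\|>\varepsilon/2\}\le\delta/2$. Also,

$$\mu\{g_k^s<\delta/2\}=\mathbb E_\kappa\big[g^{1+s}\,\mathbb I\{g^s<\delta/2\}\big]\le\delta/2.$$

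For $k$ outside these two events, (3) gives

$$\mu(e\mid k)=\frac{\pi_eR(e,k)f_e}{\Lambda g_k^s}\le\frac{2z^{-1/r}}{\delta z}\,\pi_e\le H\pi_e.$$

This conditional distribution is supported on $A_k$. Hence $m_k\in D_H(A_k)$ and $m\in S(A_k)$.

These indices $k$ have $\mu$-mass at least $1-\delta$. By (3), $g_k^{1+s}\le z^{-(1+L)}$, so their $\kappa$-mass is at least $(1-\delta)z^{1+L}$. ∎

**Proof of Lemma 3.1.** Consider the zero-sum game in which one player chooses $x\in\mathbb B$, the other chooses $A\subseteq E$, and the first receives

$$\mathbb I\{x\in S(A)\}-\ell(\pi(A)).$$

There are finitely many sets $A$, so the points $x$ have finitely many distinct payoff vectors. We may therefore use the finite minimax theorem. Since $\ell$ is affine, it suffices to find, for each distribution $\kappa$ over sets, a point $x$ with

$$\kappa\{A:x\in S(A)\}\ge\ell(z),\qquad z=\mathbb E_\kappa\pi(A).$$

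This is trivial if $\ell(z)\le0$. Otherwise $z>z_0\cdot2L/(1+2L)$. With $a_0=\ln(1/z_0)$, we then have $\ln(1/z)\le a_0+1/(2L)$.

Take $\delta=1-(z_0z)^L$ and $X=a_0+\ln(1/z)$. The inequality $u/(1-e^{-u})\le1+u$ for $u>0$ gives

$$\frac{\ln(1/z)}\delta\le\frac X{1-e^{-LX}}\le X+\frac1L\le2a_0+\frac3{2L}.$$

Moreover, $2/(\delta z)\le(2+1/L)/(z_0(1-z_0^L))$. Thus $H$ meets the requirement of Lemma A.1, which gives a point with

$$\kappa\{A:x\in S(A)\}\ge z_0^Lz^{1+2L}.$$

The right side is convex in $z$, and $\ell$ is its tangent at $z_0$. It is therefore at least $\ell(z)$. ∎

**Lemma A.2 (Few Rejections).** *Each round of Algorithm 1 has at most $8H/\varepsilon\le\gamma\tau$ rejections.*

**Proof.** At a rejection, the affine function $\chi(w)=G_{k_t}(x)+\langle\mathbf g,w-x\rangle$ is 1-Lipschitz and has $\chi(x)\ge\varepsilon$. Since $x\in S(A)$, some probability vector $q\le H\pi_t$ supported on $A$ satisfies $\sum_eq_e\chi(w_e)\ge\varepsilon/2$.

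Let $\theta$ be the $q$-mass of $\{e:\chi(w_e)\ge\varepsilon/4\}$. If $\theta<1$, then $\chi<\varepsilon/4$ somewhere in $\mathbb B$, so $\chi\le2+\varepsilon/4$ on $\mathbb B$. This implies $\varepsilon/2\le\varepsilon/4+2\theta$. In all cases $\theta\ge\varepsilon/8$, so the rejection lowers $\pi_t(A)$ by at least $\varepsilon/(8H)$. ∎

**Lemma A.3 (Surviving Weight).** *With probability at least $1-\gamma$, we have $\frac1T\sum_t\pi_t(A_t)\ge z_0$.*

**Proof.** Call round $t$ *good* if $G_{k_t}(w^*)<0$. Suppose that $e$ is removed in a good round by the affine function $\chi$. Convexity gives $\chi(w^*)\le G_{k_t}(w^*)<0$, so $\langle\mathbf g_e,w_e-w^*\rangle\ge\varepsilon/4$. Consequently,

$$\big\|\mathrm{Proj}_{\mathbb B}(w_e-\tfrac\varepsilon4\mathbf g_e)-w^*\big\|^2\le\|w_e-w^*\|^2-\varepsilon^2/16. \tag{4}$$

Fix a complete run. Start with $e=\varnothing$, and repeatedly append the first good round that is later than all elements of $e$ and in which candidate $e$ is removed.

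Appending $t$ gives a candidate with the same model at the start of every round up to and including $t$. Candidates with equal models are removed at the same step and receive the same gradient. Each appended round therefore causes an update satisfying (4).

The initial squared distance is at most 1. An $(N+1)$-st such update would make it negative, so the construction stops at some $e^*\in E$. This candidate belongs to $A_t$ in all but at most $N$ good rounds.

For any sequence of rewards in $[0,1]$, exponential weights with uniform initialization and our choice of $\lambda$ has regret at most $\sqrt{T\ln|E|/2}$ [18, Theorem 2.2]. Since $|E|\le(T+1)^N$,

$$\frac1T\sum_t\pi_t(A_t)\ge\frac{\#\{\text{good rounds}\}}T-\xi_T.$$

Rounds are good independently, each with probability at least $\alpha$. By Hoeffding's inequality and (1), their fraction is at least $\alpha-\Delta/2$ with probability at least $1-\gamma$. Finally, $\xi_T\le\Delta/2$. ∎

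### A.2 Proof of Theorem 3.1

**Appeal of the Output.** For a fixed function $\phi\ge0$ on $\mathbb B$, define

$$W(\phi)=\frac1{T\tau}\sum_{\text{recorded }(x,\omega)}\omega\,\phi(x),\qquad \bar\nu=\mathbb E\Big[\frac1T\sum_t\nu_t\Big].$$

Conditionally on everything before a local step of round $t$, the expected contribution of that step to the sum is

$$\int_{S(A)}\mathbb I\{G_{k_t}<\varepsilon\}\,\phi\,d\nu_t\le\int\mathbb I\{G_{k_t}<\varepsilon\}\,\phi\,d\nu_t.$$

Since $k_t$ is uniform and independent of $\nu_t$,

$$\mathbb E\,W(\phi)\le\int\mathrm{App}_\varepsilon\cdot\phi\,d\bar\nu. \tag{5}$$

In round $t$, every step has $\omega\ge\ell(\pi_t(A))\ge\ell(\pi_t(A_t))$. If the last quantity is positive, no step is skipped, and Lemma A.2 shows that at least $(1-\gamma)\tau$ steps accept. The recorded weight of the round is then at least $(1-\gamma)\tau\,\ell(\pi_t(A_t))$. This bound is trivial when $\ell(\pi_t(A_t))\le0$.

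Since $\ell$ is affine and increasing, on the event of Lemma A.3 we have $W(1)\ge(1-\gamma)z_0^{1+3L}$. Put

$$\beta_0=e^{-b_0}=(1-\gamma)^2z_0^{1+3L}.$$

Then $W(1)\ge\beta_0$ on that event. Also $\int\mathrm{App}_\varepsilon\,d\bar\nu\ge\mathbb E\,W(1)\ge\beta_0$, by (5).

Now let $\beta'=e^{-b'}$ with $b'\ge b_0$, and take $\phi=\mathbb I\{\mathrm{App}_\varepsilon<\beta'\}$. Pointwise,

$$\mathrm{App}_\varepsilon\cdot\phi\le\frac{\beta'}{1-\beta'}(1-\mathrm{App}_\varepsilon).$$

Given a run with $W(1)>0$, the output has appeal below $\beta'$ with probability $W(\phi)/W(1)$. Hence

$$\Pr[\mathrm{App}_\varepsilon(\widehat w)<\beta']\le\gamma+\frac{\beta'}{1-\beta'}\cdot\frac{1-\beta_0}{\beta_0}=\gamma+\frac{e^{b_0}-1}{e^{b'}-1}\le\gamma+\frac{b_0}{b'}.$$

Since $\gamma\le\min\{1,a\}/100$, we have $b_0\le(1.13+3.3L)a$. Therefore

$$\Pr[\mathrm{App}_\varepsilon(\widehat w)<e^{-b'}]\le0.01+(1.13+3.3L)\frac a{b'}. \tag{6}$$

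For $0<b'<b_0$, this bound holds trivially.

**Case 1: $b\ge8a$.** Take $L=b/(20a)$ and $b'=b$. The right side of (6) is less than $1/3$.

**Case 2: $2a\le b<8a$.** Take $L=1/20$ and $b'=1.5a$. The right side of (6) is less than $0.9$. Among 20 independent runs, some output has appeal at least $\alpha^{1.5}$ with probability at least $0.87$.

Let $\Delta'=\alpha^{1.5}-\alpha^2\ge\alpha^2(1-\alpha)/2$. By Hoeffding's inequality, $O(1/\Delta'^2)$ queries to fresh clients estimate all 20 appeals within $\Delta'/2$ with probability at least $0.9$. The output with the largest estimate then has appeal at least $\alpha^2\ge\beta$. The overall success probability exceeds $2/3$.

**Counting Queries and Clients.** In both cases $L\ge\max\{1/20,\ b/(160a)\}$. The exponent in $H$ is thus

$$O\left(\frac{a^2}{b\varepsilon^2}+\frac{a^2}{b^2\varepsilon^2}\right)=O(\Psi).$$

By concavity, $1-z_0^L\ge(1-\alpha)/20$ and $\Delta\ge\alpha(1-\alpha)/10$. The prefactor of $H$ is therefore polynomial in $1/(\alpha(1-\alpha))$. Condition (1) gives $T=O\big((\varepsilon\Delta)^{-2}\ln(1/(\varepsilon\Delta))\big)$. A run contacts at most $T$ clients and makes at most $T\tau$ queries, which proves both bounds. ∎

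## B Lower Bound Proof

### B.1 Preliminaries

First assume that $\beta\le1/2$. Set

$$y=\lfloor\log_2(1/\beta)\rfloor+1,\quad n=\Big\lceil\frac{4y}a\Big\rceil,\quad h=\Big\lfloor\frac y{288\varepsilon^2n^2}\Big\rfloor,\quad d=hn,\quad\sigma=\frac1{n\sqrt h}.$$

Then $a\le b\le y\le3b$ and $4\le n\le5y/a$. It follows that

$$\frac y{288\varepsilon^2n^2}\ge\frac{a^2}{21600\,\varepsilon^2b}\ge\frac\Psi{32000}.$$

For $C$ large, the hypothesis $\Psi\ge C(1+a)$ gives $h\ge\max\{1,4a,c\Psi\}$. Hence

$$2^{-y}<\beta,\qquad d\ge16y,\qquad y\sigma^2\ge288\varepsilon^2. \tag{7}$$

**The Hidden Model.** Split $[d]$ into $h$ blocks of size $n$. Choose one coordinate from each block, uniformly and independently. Call the resulting set $U$, and let $u=\mathbf 1_U/\sqrt h$. This is a unit vector whose coordinates have mean $\sigma$.

Let $\pi$ be its law. Put $H=e^{h/256}$, and define the compact convex sets

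$$K=\{\mathbb E_qu:\ q\text{ is a probability distribution},\ q\le H\pi\},\qquad K_u=\operatorname{conv}(K\cup\{u\}).$$

**The Clients.** There is one client for each $y$-element set $I\subseteq[d]$. Let $\varphi_\eta(r)=r^2/(2\eta)$ for $0\le r\le\eta$, and $\varphi_\eta(r)=r-\eta/2$ for $r>\eta$. Writing $w_I$ for the restriction of $w$ to $I$, define

$$F_I^u(w)=\tfrac12\varphi_\varepsilon(\operatorname{dist}(w,K_u))+\tfrac12\varphi_\varepsilon(\|w_I\|),\qquad\rho_I=\varepsilon/4. \tag{8}$$

This is the average of two Moreau envelopes of distance functions to convex sets. It is therefore convex, 1-Lipschitz and $(1/\varepsilon)$-smooth.

If $I\cap U=\varnothing$, then $F_I^u(u)=0$. Thus

$$\mathrm{App}_0(u)\ge\prod_{i=0}^{y-1}\Big(1-\frac h{d-i}\Big)\ge\Big(1-\frac2n\Big)^y\ge e^{-4y/n}\ge\alpha,$$

so Assumption 2.1 holds for every $u$. The *null instance* is obtained by replacing $K_u$ with $K$ in (8).

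**Lemma B.1 (Queries Rarely Detect $u$).** *For each fixed $w\in\mathbb R^d$,*

$$\Pr_u[\mathrm{Proj}_{K_u}w\ne\mathrm{Proj}_Kw]\le1/H.$$

**Proof.** Let $v=\mathrm{Proj}_Kw$, so that $\langle w-v,v'-v\rangle\le0$ for all $v'\in K$. The two projections agree unless $\langle w-v,u-v\rangle>0$. If this event had probability at least $1/H$, the conditional mean of $u$ given the event would lie in $K$. That mean would violate the first inequality. ∎

**Lemma B.2 (Points of $K$ Are Spread Out).** *Every $v\in K$ is nonnegative and has at most $d/32$ coordinates below $\sigma/2$.*

**Proof.** Write $v=\mathbb E_qu$ with $q\le H\pi$. Then $q(i\in U)=\sqrt h\,v_i$. Since $\pi$ is a product over blocks, the relative entropies of the block marginals sum to at most $\mathrm{KL}(q\|\pi)\le\ln H$.

Let $\Phi(s)=s\ln s-s+1\ge0$. Using $\sum_iv_i/\sigma=d$, the entropy bound reads

$$\frac1n\sum_{i=1}^d\Phi(v_i/\sigma)\le\frac h{256}.$$

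As $\Phi\ge1/8$ on $[0,1/2]$, at most $8nh/256=d/32$ coordinates lie below $\sigma/2$. ∎

We also need a sampling bound. If $Z\subseteq[d]$ has $|Z|\le d/16$, then

$$\Pr_I[|I\cap Z|>y/2]\le2^y\cdot16^{-y/2}=2^{-y}. \tag{9}$$

To see this, draw the elements of $I$ in order. Any $j$ specified draws all fall in $Z$ with probability at most $16^{-j}$. Now take a union bound over sets of draws.

**Lemma B.3 (The Null Instance Has Low Appeal).** *In the null instance, $\mathrm{App}_\varepsilon(w)\le2^{-y}$ for every $w\in\mathbb R^d$.*

**Proof.** If $G_I(w)<\varepsilon$, then both $\operatorname{dist}(w,K)<3\varepsilon$ and $\|w_I\|<3\varepsilon$. We may therefore assume that $\|w-v\|<3\varepsilon$ for some $v\in K$.

By (7), the number of coordinates with $|w_i-v_i|>\sigma/4$ is at most $144\varepsilon^2/\sigma^2\le y/2\le d/32$. With Lemma B.2, this shows that $Z=\{i:w_i<\sigma/4\}$ has at most $d/16$ elements.

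If $|I\cap Z|\le y/2$, then $\|w_I\|^2\ge y\sigma^2/32\ge9\varepsilon^2$, so client $I$ is not satisfied. The claim follows from (9). ∎

### B.2 Proof of Theorem 3.2

**Case 1: $\beta\le1/2$.** Fix the solver's randomness and run it on the null instance. This determines at most $Q$ query points and one output, none of which depends on $u$.

The values and gradients of all the losses (8) at $w$ depend on $u$ only through $\mathrm{Proj}_{K_u}w$. By Lemma B.1, with probability at least $1-(Q+1)/H$ they agree with those of the null instance at all these points.

On that event, the solver has the same transcript and output on both instances, and the output has the same appeal. By Lemma B.3 and (7), this appeal is less than $\beta$. Averaging over the solver's randomness, some $u$ gives success probability at most

$$(Q+1)e^{-h/256}\le(Q+1)e^{-c\Psi}.$$

**Case 2: $\beta>1/2$.** Let $j=\lfloor1/(2(1-\beta))\rfloor\ge1$ and $\alpha'=1-j(1-\alpha)\ge1/2$. We have $j\ge1/(4b)$ and $1-\alpha\ge a/2$. Hence

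$$\ln(1/\alpha')\ge j(1-\alpha)\ge\frac a{8b}.$$

The pair $(\alpha',1/2)$ therefore has exponent $\Psi'\ge\Psi/64$, and Case 1 applies to it when $C$ is large.

For each client in that construction, add $j-1$ clients with zero loss and threshold 1. The hidden model now has appeal at least $1-(1-\alpha')/j=\alpha$. A model that satisfies fewer than half of the original clients has appeal below $1-1/(2j)\le\beta$. The added clients reveal nothing about $u$, so the bound carries over.

**Smoothness Independent of $\varepsilon$.** It suffices to modify Case 1, since the padding in Case 2 preserves smoothness. Keep the thresholds and replace (8) by

$$F_I^u(w)=\tfrac12\varphi_1(\operatorname{dist}(w,K_u))+\frac1{2\sqrt y}\sum_{i\in I}w_i .$$

These losses are convex, 1-Lipschitz and 1-smooth. They vanish at $u$ when $I\cap U=\varnothing$, and they depend on $u$ only through the same projection. Only Lemma B.3 needs to be replaced.

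In the null instance, write $w=v+\zeta$ with $v=\mathrm{Proj}_Kw$, and let $r=\|\zeta\|$. By Lemma B.2, (9) and (7), all but a fraction $2^{-y}$ of the clients have

$$\frac1{\sqrt y}\sum_{i\in I}v_i\ge\frac{\sigma\sqrt y}4\ge4\varepsilon.$$

If such a client has $G_I(w)<\varepsilon$, then

$$\|\zeta_I\|\ge-\frac1{\sqrt y}\sum_{i\in I}\zeta_i>\varphi_1(r)+\varepsilon\ge\sqrt\varepsilon\,r.$$

This is impossible when $r=0$. Otherwise, since $\mathbb E_I\|\zeta_I\|^2=yr^2/d$, Markov's inequality bounds the fraction of these clients by $y/(d\varepsilon)$. As $h\ge y/(576\varepsilon^2n^2)$, this is at most $576n\varepsilon$. Thus every $w$ satisfies

$$\mathrm{App}_\varepsilon(w)\le2^{-y}+576n\varepsilon .$$

The integers $y$ and $n$ depend only on $\alpha$ and $\beta$, and $2^{-y}<\beta$. The right side is therefore below $\beta$ for all sufficiently small $\varepsilon$. ∎
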